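# Personalized Federated Learning with Ill-Conditioned Local Models: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the unified objective of personalized Federated Learning (FL) when the shared parameters have condition number $\kappa$ and each of $M$ devices holds $d$ local parameters, in which its loss may be nonsmooth or arbitrarily ill-conditioned. In one step, every device makes one oracle call. Separable instances take $\tilde\Theta(\sqrt\kappa+d)$ steps, while nesting a cutting-plane method inside an accelerated method takes $\tilde O(d\sqrt\kappa)$. We prove that the minimax rate lies between the two. For deterministic methods and $d\ge\min\{M,\kappa^{1/3}\}^2$, it is
$$\tilde\Theta\big(\sqrt\kappa+d\min\{M,\kappa^{1/3}\}\big).$$
The lower bound allows unlimited communication. The excess over the separable rate comes from devices waiting for one another: a second method needs only $\tilde O(d+\sqrt\kappa)$ oracle calls on every device and $\tilde O(\sqrt\kappa)$ communication rounds.

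## 1 Introduction

A personalized FL model has parameters that all devices share and parameters that belong to a single device. Hanzely, Zhao and Kolar (2023) showed that many such models are trained by solving
$$\min_{w,\beta}\Big\{F(w,\beta):=\frac1M\sum_{m=1}^M f_m(w,\beta_m)\Big\},\tag{1}$$
with $w\in\mathbb R^{d_0}$ shared and $\beta_m\in\mathbb R^d$ local. Their method ACD-PFL uses $\tilde O(\sqrt\kappa+\sqrt{\kappa_\beta})$ gradients per device, where $\kappa$ and $\kappa_\beta$ are the condition numbers of the two blocks. Their matching lower bound is a sum of a function of $w$ and functions of the $\beta_m$. In their theory, coupling the blocks therefore costs nothing.

That lower bound needs local parameters of unbounded dimension. Often the local part is small, such as a last layer, and badly conditioned, because it is fitted to little data. It may also be constrained or carry a nonsmooth penalty. The right price for one local problem is then the $\tilde O(d)$ calls of a cutting-plane method. Solving the local problems again at every accelerated update of $w$ takes $\tilde O(d\sqrt\kappa)$ steps. We ask how many of these $\sqrt\kappa$ consecutive local solves are necessary. With many devices and $d\ge\kappa^{2/3}$, the answer is $\kappa^{1/3}$.

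### 1.1 Contributions

**Coupling has a price.** Every deterministic method needs $\tilde\Omega(d\min\{M,\kappa^{1/3},\sqrt d\})$ steps (Theorem 1). The hard instance is smooth and strongly convex in all variables.

**A matching method.** Parallel Cutting Planes for Personalized FL (PCP-PFL) takes $\tilde O(d\kappa^{1/3}+\kappa)$ steps for any number of devices (Theorem 2).

**One local solve per device.** Accelerated Cutting Planes for Personalized FL (ACP-PFL) takes $\tilde O(\sqrt\kappa)$ rounds and $\tilde O(d+\sqrt\kappa)$ calls on each device (Theorem 3). It also gives the optimal number of steps when $M\le\min\{\kappa^{1/3},\sqrt d\}$.

| Method | Steps | Calls per device | Rounds |
|---|---|---|---|
| ACD-PFL | $\sqrt\kappa+\sqrt{\kappa_\beta}$ | $\sqrt\kappa+\sqrt{\kappa_\beta}$ | $\sqrt\kappa$ |
| Nested solver | $d\sqrt\kappa$ | $d\sqrt\kappa$ | $\sqrt\kappa$ |
| PCP-PFL | $d\kappa^{1/3}+\kappa$ | as steps | as steps |
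| ACP-PFL | | $d+\sqrt\kappa$ | $\sqrt\kappa$ |
| ACP-PFL on $F$ as one function | $Md+\sqrt\kappa$ | as steps | as steps |
| Deterministic lower bound | $\sqrt\kappa+d\min\{M,\kappa^{1/3},\sqrt d\}$ | | |

*Table 1: Complexities up to logarithmic factors. In our problem class, $\kappa_\beta$ is unbounded.*

Nested solvers are the closest earlier work. Gladin et al. (2021) treat one low-dimensional block, assuming strong convexity in the smooth block for each value of the other. They obtain the product rate with cutting planes in the outer loop, and they mention the reverse order used in Table 1. Kovalev et al. (2022) point out the gap between this rate and the known lower bounds. Fomin and Gasnikov (2026) improve the analogous product rate for saddle-point problems.

Dong et al. (2022) minimize sums of nonsmooth functions with a number of calls nearly linear in their total dimension, and Ghadiri et al. (2024) give a distributed version. For (1), that count is $\tilde O(M(d_0+d))$, and the calls are sequential. Our upper bounds do not depend on $d_0$.

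### 1.2 Assumptions and Notations

**Assumption 1.** Each $\beta_m$ ranges over a known convex body $B_m\subset\mathbb R^d$. The following hold with known $L,\mu,V>0$.

1. Each $f_m$ is jointly convex and finite on a neighborhood of $\mathbb R^{d_0}\times B_m$, and $f_m(\cdot,\beta_m)$ is $L$-smooth.
2. $F$ has a minimizer $(w^*,\beta^*)$, and $F(w,\beta)-F^*\ge\frac\mu2\|w-w^*\|^2$.
3. $|f_m(w,\beta_m)-f_m(w,\beta_m')|\le V$ everywhere, and $F-F^*\le V$ at the starting point.

The constant $V$ enters only through logarithms. Appendix A.7 shows how to enforce the third condition for losses such as quadratic penalties.

**Complexity notation.** Let $\kappa=L/\mu$. An $\epsilon$-solution has $F-F^*\le\epsilon$, where $\epsilon\le V$. Tildes hide powers of $\Lambda=\log(3Md\kappa V/\epsilon)$.

**Oracle.** A *call* returns the value and a subgradient of one $f_m$ at one point. In a *step*, all devices make one call simultaneously. This is the full-gradient oracle of Hanzely et al., with function values added. As for the center-of-gravity method, computation with answers already received is free.

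**Tools.** If $\varphi$ is $H$-smooth and $c\le\varphi$ is affine, a gradient step on $\varphi-c\ge0$ gives
$$\varphi(u)-c(u)\ge\frac1{2H}\|\nabla\varphi(u)-\nabla c\|^2.\tag{2}$$
We also use three classical facts.

- A closed half-space containing the mean of a log-concave density has mass at least $1/e$ (Grünbaum's inequality; see Lovász and Vempala, 2007).
- Marginals of log-concave functions are log-concave (Prékopa, 1973).
- Under a centered Gaussian law, an intersection of symmetric slabs has probability at least the product of their probabilities (Šidák, 1967).

Finally, let $S_\gamma(a)=\max_\alpha\{\langle\alpha,a\rangle-\frac\gamma2\|\alpha\|^2\}$, where $\alpha$ ranges over the probability simplex. This smoothed maximum is convex, nondecreasing and $1/\gamma$-smooth. It satisfies $\max a-\gamma/2\le S_\gamma(a)\le\max a$. Its gradient is the maximizer $\alpha_i=(a_i-b)_+/\gamma$, and $\alpha_i\le1$ forces $b\ge\max a-\gamma$. Hence *entries that lie at least $\gamma$ below the maximum can be deleted without changing the value or the gradient*.

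Section 2 develops the local models used by both methods. Section 3 states the lower bound and the algorithms, and Section 4 lists open questions. Proofs are in Appendix A.

## 2 Soft Cutting-Plane Models

For the upper bounds, rescale $w$ so that $\mu=4$ and $L=4\kappa$, and put $\rho=16L$. Device $m$ works with points $x_m=(u_m,\beta_m)$, where $u_m$ is its copy of $w$. *Norms and inner products of such points, and their sums with vectors of $\mathbb R^{d_0}$, refer to the shared part only.*

### 2.1 A Penalized Subproblem

Suppose that $F-F^*\le\Delta\le V$ at the current point, which we translate to $(0,\beta^0)$. Let $g_m^0=\nabla_wf_m(0,\beta_m^0)$, let $\bar g^0$ be the mean of these vectors, and set $\lambda_m^0=g_m^0-\bar g^0$. Following the proximal method of multipliers (Rockafellar, 1976), define
$$h_m(x_m)=f_m(x_m)+\tfrac12\|u_m\|^2,\qquad R_m(p)=\tfrac\rho2\|p\|^2+\langle\lambda_m^0,p\rangle,$$
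$$P(u)=\min_w\sum_mR_m(w-u_m),\qquad Q(x)=\sum_mh_m(x_m)+P(u).$$
The minimum in $P$ is attained at the mean $\bar u$, and $P$ is convex and $\rho$-smooth.

**Lemma 1.** *We have $\|\bar g^0\|^2\le2L\Delta$. If $Q(x)-\inf Q\le M\Delta/16$, then $F(\bar u,\beta)-F^*\le\Delta/2$.*

Call $\lambda=(\lambda_m)$ *balanced* if $\sum_m\lambda_m=0$. Let $P^\circ(\lambda)=\frac1{2\rho}\sum_m\|\lambda_m-\lambda_m^0\|^2$. For balanced $\lambda$, completing the square gives
$$P(u)+P^\circ(\lambda)+\sum_m\langle\lambda_m,u_m\rangle\ge0.\tag{3}$$
Equality holds at $\lambda=-\nabla P(u)$, that is, at $\lambda_m=\lambda_m^0+\rho(\bar u-u_m)$.

### 2.2 The Model of One Device

We drop the index $m$. For an *anchor* $x$ and $\theta\in(0,1)$, let
$$\hat f(z)=\frac{f((1-\theta)x+\theta z)-(1-\theta)f(x)}\theta,\qquad\hat h(z)=\hat f(z)+\tfrac12\|z\|^2.$$
The function $\hat f$ is convex, lies below $f$, and is $\theta L$-smooth in the shared part. Moreover,
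$$h((1-\theta)x+\theta z)\le(1-\theta)h(x)+\theta\hat h(z).\tag{4}$$
Once $f(x)$ is known, one call gives a tangent plane of $\hat f$, which we call a *cut*. Querying at such averages is standard in accelerated methods (Tseng, 2008; Lan, 2015).

A *model* $\ell$ is the maximum of an affine function $\ell_0\le f$ and finitely many cuts. Given a *temperature* $\tau>0$, define
$$\psi(\lambda)=\tau\log\int_{\mathbb R^{d_0}\times B}\exp\Big(\frac{\langle\lambda,z\rangle-\frac12\|z\|^2-\ell(z)}\tau\Big)\frac{dz}{(2\pi\tau)^{d_0/2}\operatorname{vol}B}.$$
This is a surrogate for $h^*(\lambda)=\max_z\{\langle\lambda,z\rangle-h(z)\}$. Similar integrals underlie the entropic barrier (Bubeck and Eldan, 2015) and the method of Dong et al. (2022).

The *centroid* at $\lambda$ is the mean $z$ of the density proportional to the integrand. To *test* $z$, we make one call. We *accept* it if
$$\hat h(z)-\langle\lambda,z\rangle+\psi(\lambda)\le2\tau.\tag{5}$$
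Otherwise we *reject* it and add the cut at $z$ to the model.

**Lemma 2.**

*(a) The function $\psi$ is convex and $1$-smooth, and $\nabla\psi(\lambda)$ is the shared part of the centroid. Adding cuts or raising $\tau$ does not increase $\psi$.*

*(b) Let $\psi'\le\psi$ be convex, with subgradient $z'$ at $\lambda'$. If $z$ is the centroid of $\psi$ at $\lambda$, then*
$$\psi'(\lambda')+\langle z',\lambda-\lambda'\rangle\le\psi(\lambda)-\tfrac12\|z'-z\|^2.$$

*(c) A rejection at $\lambda$ lowers $\psi(\lambda)$ by at least $\tau/4$.*

The next lemma removes the dependence on $d_0$.

**Lemma 3.** *If the model has at most $N$ cuts, taken from at most $J$ anchors, then*
$$h^*-\psi\le\tau\big[3+2\theta L\log(4N)+(J+1)\log(3\sqrt L)+d\log(2+V/\tau)\big].$$

### 2.3 Epochs

A *state* consists of points $x_m$, a balanced $\lambda$, and a model and temperature on each device. Write
$$D=\sum_m\psi_m(\lambda_m)+P^\circ(\lambda),\qquad G=Q(x)+D,\qquad\mathcal T=\sum_m\tau_m.$$
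A state is *fresh* if each model is a single plane $\ell_0=\langle g,u\rangle+b\le f$. In that case $\psi(\lambda)=\frac12\|\lambda-g\|^2-b\ge h^*(\lambda)$ at every temperature. By (3), a fresh state has $G\ge Q(x)-\inf Q$.

An *epoch* turns a fresh state with $G\le\Gamma$ into a fresh state with $G\le\Gamma/2$. For each subproblem, we start from $x_m=(0,\beta_m^0)$, $\lambda=\lambda^0$ and $\ell_0=f_m(x_m)+\langle g_m^0,u\rangle-V$. This state has
$$G=M\big(V+\tfrac12\|\bar g^0\|^2\big)\le M(1+L)V.$$
By Lemma 1, $O(\Lambda)$ epochs halve $\Delta$. Thus $O(\Lambda^2)$ epochs give an $\epsilon$-solution, and only values $\Gamma\ge M\epsilon/16$ occur.

Both algorithms use the parameters
$$J=\lceil3/\theta\rceil,\qquad K=C(d+\theta L+1/\theta)\Lambda,\qquad N=\lceil10^7K\Lambda\rceil,\qquad\tau_0=\frac\Gamma{100MK},$$
and begin each epoch with all temperatures equal to $\tau_0$. The logarithms in Lemma 3 are $O(\Lambda+\log C)$. For a large absolute constant $C$, we therefore have $K\ge J$ and
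$$\psi_m+K\tau_m\ge h_m^*\tag{6}$$
whenever $\tau_m\ge\tau_0$ and the model has at most $N$ cuts from $J$ anchors. By (3), this implies
$$Q(x')+D+K\mathcal T\ge0\quad\text{for every }x'.\tag{7}$$

At the end of an epoch, each device *compresses* its model. With $z$ the centroid at its current $\lambda$, it keeps only
$$\ell_0'(u)=\langle\lambda-z,u\rangle+\tfrac12\|z\|^2-\psi(\lambda)-K\tau.$$
The new surrogate is
$$\psi'(\lambda')=\psi(\lambda)+K\tau+\langle z,\lambda'-\lambda\rangle+\tfrac12\|\lambda'-\lambda\|^2.$$
It dominates $h^*$ by smoothness and (6). Evaluating this inequality at $\lambda'=\lambda-z+u$ shows that $\ell_0'\le f$. Compression thus produces a fresh state with gap $G+K\mathcal T$.

## 3 Minimax Optimal Methods

### 3.1 Lower Complexity Bounds

We allow the queries and the output to be arbitrary deterministic functions of all earlier answers from all devices.

**Theorem 1.** *Suppose that*
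$$k=\Big\lfloor\min\Big\{M,\ \frac{\kappa^{1/3}}{12},\ \frac{\sqrt d}{60\log(2Md^3)}\Big\}\Big\rfloor\ge1,$$
*and let $T=k\lfloor d/4\rfloor$ and $d_0\ge MT+k+2$. For every deterministic method that takes at most $T$ steps, there is an instance of Assumption 1 on which its output has $F-F^*\ge V/(2d)$. All losses in this instance are jointly smooth and strongly convex.*

The proof is in Appendix A.4. We split a chain of $k$ links among $k$ groups of devices, in the spirit of Arjevani and Shamir (2015). A chain of length $k$ needs condition number $k^2$. Each group has weight $1/k$, which costs one more factor of $k$.

Each link is hidden beneath a $d$-dimensional instance of Nemirovski's smoothed maximum (Guzmán and Nemirovski, 2015). The main difficulty is to stop the groups from solving these local problems in advance. We hide each problem behind a function that resembles a norm at all early queries but is small at the local solution. This idea is related to the wall function of Bubeck et al. (2019) and to the volume lower bound of Bárány and Füredi (1987).

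### 3.2 Parallel Cutting Planes for PFL

In this method, devices upload their cuts, so the server knows every $\psi_m$.

> **Algorithm 1: one epoch of PCP-PFL**
>
> Set $\theta=\rho^{-1/3}/2000$ and $\eta=\frac1{100}\sqrt{\Gamma/(M\rho)}$. Run *windows* of $2N$ steps, with anchors $x_m$, until $J$ windows have been retained.
>
> At step $t$:
> 1. The server finds the balanced $\lambda_t$ that minimizes $\sum_m\psi_m(\lambda_m)+P^\circ(\lambda)+\eta\sum_m\|\lambda_m-\lambda_{m,t-1}\|$. Let $D_t$ be the resulting value of $D$.
> 2. Each device tests its centroid $z_{m,t}$ at $\lambda_{m,t}$. After a rejection, it multiplies $\tau_m$ by $1+1/(400K)$.
>
> *Retain* a window if $D_t$ falls by at most $\theta\Gamma$ from its first step to its last. In that case, let $s(m,t)$ be the last step up to $t$ at which device $m$ accepted, and set
> $$x_m\leftarrow(1-\theta)x_m+\frac\theta N\sum_{t\text{ in the second half of the window}}z_{m,s(m,t)}.$$
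> Otherwise leave $x_m$ unchanged. Cuts, temperatures and multipliers carry over in both cases.
>
> Finally, compress the models as they stood before the last test.

**Theorem 2.** *Under Assumption 1, PCP-PFL finds an $\epsilon$-solution in $O((d\kappa^{1/3}+\kappa)\Lambda^4)$ steps.*

The proof is in Appendix A.5. Raising the temperature after a rejection, which resembles the reweighting of Clarkson (1995), limits every device to fewer than $N$ rejections. The method never waits for a rejected device and reuses its last accepted point.

Such a substitution occurs in an $O(\theta)$ fraction of the steps, and the reused point is at relative distance $O(\sqrt\theta)$ from the current one. A device's average is therefore displaced by $O(\theta^{3/2})$. Smoothness charges $O(\kappa\theta^3)$ for this displacement, which explains the cube root. The $\eta$-term bounds the total movement of the multipliers, which makes this estimate rigorous.

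### 3.3 Accelerated Cutting Planes for PFL

The second method communicates only averages of vectors in $\mathbb R^{d_0}$. Devices may make different numbers of calls in a round.

> **Algorithm 2: one epoch of ACP-PFL**
>
> Set $\theta=1/(2\sqrt\rho)$. Run the following for $J$ rounds, then compress.
> 1. Let $z_m$ be the centroid at $\lambda_m$, and let $\tilde u_m=(1-\theta)u_m+\theta z_m$. One averaging operation gives $y=-\nabla P(\tilde u)$. Put $\lambda^+=(1-\theta)\lambda+\theta y$.
> 2. Each device computes $z_m^+=\mathrm{Respond}(\lambda_m,\lambda_m^+)$ with anchor $x_m$.
> 3. Set $x_m\leftarrow(1-\theta)x_m+\theta z_m^+$ and $\lambda\leftarrow\lambda^+$.
>
> **Respond$(\lambda,\lambda^+)$.** Write $\lambda(s)=\lambda+s(\lambda^+-\lambda)$. Start at $s=0$ and repeat the following *pass* until $s=1$.
> 1. Test the centroid $\zeta$ at $\lambda(s)$.
> 2. If $\zeta$ is accepted, take the largest $s'\in[s,1]$ with
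> $$\psi(\lambda(s'))-\psi(\lambda(s))-\langle\zeta,\lambda(s')-\lambda(s)\rangle\le\tau/8.$$
> Test the centroid $\zeta'$ at $\lambda(s')$, and set $s\leftarrow s'$.
> 3. If $s<1$, multiply $\tau$ by $1+10^{-6}/K$.
>
> Among the points accepted during these passes, return one that maximizes $\langle\,\cdot\,,\lambda^+-\lambda\rangle$.

**Theorem 3.** *Under Assumption 1, ACP-PFL finds an $\epsilon$-solution in $O(\sqrt\kappa\,\Lambda^2)$ communication rounds. Every device makes $O((d+\sqrt\kappa)\Lambda^4)$ calls.*

The proof is in Appendix A.6. The three theorems give the main result.

**Corollary 1.** *Let $d\ge\min\{M,\kappa^{1/3}\}^2$, let $\epsilon\le V/(4d\kappa)$, and let $d_0$ be sufficiently large. Under Assumption 1, the deterministic minimax number of steps is*
$$\tilde\Theta\big(\sqrt\kappa+d\min\{M,\kappa^{1/3}\}\big).$$

*Proof.* If $M\ge\kappa^{1/3}$, then $\kappa\le d\kappa^{1/3}$, and Theorem 2 gives the upper bound. Otherwise, regard $F$ as the loss of one device with $Md$ local parameters. A call to $F$ is one step, so Theorem 3 gives $\tilde O(Md+\sqrt\kappa)$ steps.

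Separable instances give the classical lower bounds $\Omega(\sqrt\kappa)$ and $\Omega(d)$ (Nemirovski and Yudin, 1983; Nesterov, 2018). For the first, all devices hold Nesterov's quadratic, rotated adversarially so that a step reveals one coordinate. For the second, each device has its own resisting oracle in $\beta_m$. Theorem 1 supplies the remaining term when $k\ge1$. When $k=0$, we have $\min\{M,\kappa^{1/3}\}=O(\Lambda)$, and $\Omega(d)$ suffices. ∎

For example, take $M=d=\kappa$. The optimal number of steps is then $\tilde\Theta(\kappa^{4/3})$, against $\tilde O(\kappa^{3/2})$ for the nested solver. Yet $\tilde O(\kappa)$ calls per device suffice.

## 4 Conclusions and Directions for Future Research

With ill-conditioned local models of finite dimension, separable instances are no longer the hardest ones for (1). Coupling adds only logarithmic factors to the calls per device, but it can add a factor of $\kappa^{1/3}$ to the number of steps. Three questions remain open.

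**Randomized methods.** The adversary in Theorem 1 builds the losses from the queries, so the bound does not cover randomized methods.

**Very small local models.** Our bounds hold when $d<\min\{M,\kappa^{1/3}\}^2$, but they need not match there.

**Arithmetic cost.** Both algorithms use exact integrals and centroids, and their constants are large. We have not analyzed approximate implementations and make no claim about practical running time.

## A Technical Proofs

### A.1 Proof of Lemma 1

The functions $\phi_m=\min_{\beta_m}f_m(\cdot,\beta_m)$ are finite and convex, and $w^*$ minimizes their sum. Choose $g_m^*\in\partial\phi_m(w^*)$ with $\sum_mg_m^*=0$. The corresponding tangent plane of $\phi_m$ lies below every $f_m(\cdot,\beta_m)$. By (2),
$$\frac1M\sum_m\|\nabla_wf_m(w,\beta_m)-g_m^*\|^2\le2L\,(F(w,\beta)-F^*).\tag{8}$$
Jensen's inequality gives the first claim.

Let $g_m^+=\nabla_wf_m(\bar u,\beta_m)$ and $\Delta^+=F(\bar u,\beta)-F^*$. By convexity and Young's inequality,
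$$f_m(\bar u,\beta_m)\le f_m(x_m)+\langle g_m^0,\bar u-u_m\rangle+\tfrac\rho2\|\bar u-u_m\|^2+\tfrac1{2\rho}\|g_m^+-g_m^0\|^2.$$
Averaging over $m$ and using (8) twice gives
$$F(\bar u,\beta)\le Q(x)/M+(\Delta^++\Delta)/8.$$
Since $\mu=4$, we also have $\inf Q/M\le F^*+\frac12\|w^*\|^2\le F^*+\Delta/4$. Hence $\frac78\Delta^+\le\frac7{16}\Delta$. ∎

### A.2 Proof of Lemma 2

(a) Let $\nu$ be the density that defines the centroid. Differentiation gives $\nabla\psi=\mathbb E_\nu u$ and $\nabla^2\psi=\operatorname{Cov}_\nu(u)/\tau\succeq0$. For $\xi\sim\mathcal N(0,\tau I)$ and $\beta$ uniform on $B$,
$$\psi(\lambda)=\tfrac12\|\lambda\|^2+\tau\log\mathbb E\,e^{-\ell(\lambda+\xi,\beta)/\tau}.$$
The last term is concave by Prékopa's theorem. Thus $\nabla^2\psi\preceq I$ and $\operatorname{Cov}_\nu(u)\preceq\tau I$.

Monotonicity in $\ell$ is clear. With $\operatorname{Ent}$ denoting differential entropy,
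$$\partial_\tau\psi=\operatorname{Ent}(\nu)-\tfrac{d_0}2\log(2\pi e\tau)-\log\operatorname{vol}B.$$
This is nonpositive. Indeed, entropy is subadditive, the Gaussian maximizes it for a given covariance, and the uniform law maximizes it on $B$.

(b) The tangent plane of $\psi'$ at $\lambda'$ lies below $\psi$. Apply (2).

(c) Let $c$ be the cut at the rejected centroid $z$. Write
$$c(z')+\tfrac12\|z'\|^2-\langle\lambda,z'\rangle=b(z')+\tfrac12\|z'-z\|^2$$
with $b$ affine. Rejection means that $b(z)>2\tau-\psi(\lambda)$.

The half-space $\{b\ge b(z)\}$ has $\nu$-mass at least $1/e$. After the cut, it contributes at most $e^{-b(z)/\tau}\le e^{-2}e^{\psi(\lambda)/\tau}$ to the integral defining $\psi$. Its complement contributes at most $(1-1/e)e^{\psi(\lambda)/\tau}$. Finally, $1-e^{-1}+e^{-2}<e^{-1/4}$. ∎

### A.3 Proof of Lemma 3

Fix $x=(u,\beta)$, and let $\hat f_j$ belong to the $j$-th anchor. Put $g=\nabla_uf(x)$ and $g_j=\nabla_u\hat f_j(x)$. Let $c$ be a cut of $\hat f_j$ with slope $g_c$ in $u$. Apply (2) to $c\le\hat f_j$, and then to the tangent plane of $\hat f_j(\cdot,\beta)$ at $u$, which lies below $f(\cdot,\beta)$. This gives
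$$c(x)\le f(x)-\frac{\|g_c-g_j\|^2}{2\theta L}-\frac{\|g_j-g\|^2}{2L}.$$

Let $\alpha=\min\{1/2,\tau/V\}$ and $B'=(1-\alpha)\beta+\alpha B$. Since $c$ is affine and $c(u,\cdot)\le f(x)+V$ on $B$, every $\beta'\in B'$ satisfies
$$c(u,\beta')\le f(x)+\tau-\frac{\|g_c-g_j\|^2}{4\theta L}-\frac{\|g_j-g\|^2}{4L}.$$
Let $e_c$ and $e_j$ be unit vectors along $g_c-g_j$ and $g_j-g$, chosen arbitrarily if the difference vanishes. Young's inequality gives
$$c(u+\xi,\beta')\le f(x)+\tau+\langle g,\xi\rangle+\theta L\langle e_c,\xi\rangle^2+L\langle e_j,\xi\rangle^2.$$
The same bound holds for $\ell_0$, with one more vector $e_0$ in place of $e_j$ and no $e_c$ term.

Let $\mathcal S$ be the set of $\xi$ with $L\langle e_j,\xi\rangle^2\le\tau$ for $0\le j\le J$ and $\langle e_c,\xi\rangle^2\le2\tau\log(4N)$ for all cuts. For $\xi\sim\mathcal N(0,\tau I)$, Šidák's inequality gives
$$\mathbb P(\mathcal S)\ge(3\sqrt L)^{-J-1}\Big(1-\frac1{2N}\Big)^N\ge\tfrac12(3\sqrt L)^{-J-1}.$$
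Restricting the integral in $\psi$ to $(u+\mathcal S)\times B'$, we obtain
$$\psi(\lambda)\ge\langle\lambda,x\rangle-h(x)-\tau\big(2+2\theta L\log(4N)\big)+\tau\log\Big(\alpha^d\,\mathbb E\big[\mathbf 1_{\mathcal S}\,e^{\langle\lambda-u-g,\xi\rangle/\tau}\big]\Big).$$
Because $\mathcal S=-\mathcal S$, the expectation is at least $\mathbb P(\mathcal S)$. Maximize over $x$. ∎

### A.4 Proof of Theorem 1

Function values and $w$ can be rescaled. It therefore suffices to build an instance with $V=d$, condition number at most $\kappa$, and error at least $1/2$. In this proof, all norms are the usual Euclidean ones. Set
$$n=\lfloor d/4\rfloor,\quad\delta=\frac1{30k},\quad\gamma=\frac\delta T,\quad\mu=\frac1{8k},\quad\sigma^2=\frac4d\log(2Md^3),\quad r=\sigma\sqrt n.$$
The choice of $k$ gives $\sigma\le1$ and $\sigma r\le\delta$.

**The instance.** Each $B_m$ is the ball of radius $\sqrt n$, and the starting point is $0$. Form $k$ disjoint groups of $\lfloor M/k\rfloor$ devices. The adversary will choose orthonormal $e_1,\dots,e_{k+1}\in\mathbb R^{d_0}$; write $w_j=\langle e_j,w\rangle$.

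Each device in group $j$ has its own vectors $a_1,\dots,a_{(j-1)n}\in\mathbb R^d$ of norm at most one, and its own orthonormal $q_1,\dots,q_n\in\mathbb R^d$. Define
$$W(\beta)=S_\gamma\big(0,\ (\langle a_t,\beta\rangle-r-t\gamma)_{t\le(j-1)n}\big),\qquad U(\beta)=S_\gamma\big((\langle q_i,\beta\rangle-i\gamma)_{i\le n}\big),$$
$$H_m(w,\beta)=S_\delta\big(W(\beta),\ \ w_j+U(\beta)-4\delta,\ \ w_j-w_{j+1}-7\delta\big).\tag{9}$$
Devices outside the groups have $H_m=0$. The losses are
$$f_m(w,\beta)=\frac M{\lfloor M/k\rfloor}H_m(w,\beta)-w_1+\frac\mu2\|w\|^2+\frac{\|\beta\|^2}{8n}.$$

They are jointly smooth and strongly convex. The coefficient of $H_m$ is at most $2k$, and $H_m$ is $3/\delta$-smooth in $w$. Hence $L\le180k^2+\mu$ and $L/\mu\le1440k^3+1\le\kappa$. Since $H_m$ is $1$-Lipschitz in $\beta$, the oscillation of $f_m$ in $\beta$ is at most $2k\sqrt d+1/8\le d$.

The third entries in (9) telescope over the groups, so
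$$F(w,\beta)\ge-w_{k+1}-\tfrac14+\tfrac\mu2\|w\|^2.\tag{10}$$
As $F(0,0)\le0$, the initial gap is at most $4k+1/4\le d$. Thus Assumption 1 holds.

**The adversary.** Divide the $T$ steps into $k$ stages of $n$ steps. At the start of stage $j$, choose $e_j$ orthogonal to the earlier $e_i$ and to the shared parts of all earlier queries. At the end, choose $e_{k+1}$ in the same way, and also orthogonal to the shared part of the output. The bound on $d_0$ permits these choices. A device in group $j$ answers as follows.

- At a step $t$ before stage $j$, with local query $\beta_t$, set $a_t=\beta_t/\|\beta_t\|$, or $a_t=0$ if $\beta_t=0$. Answer using only the first entry of (9), and only $a_1,\dots,a_t$.
- At the $i$-th step of stage $j$, draw $q_i$ uniformly among the unit vectors orthogonal to $q_1,\dots,q_{i-1}$ and to the device's first $i$ local queries in this stage. Answer using only the first two entries of (9), and only $q_1,\dots,q_i$.
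- After stage $j$, the loss is fully determined. Answer exactly.

**A good event.** Given the past, $q_i$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. Hence $\mathbb E[e^{s\langle a_t,q_i\rangle}\mid\text{past}]\le e^{s^2/d}$ for all real $s$. By the Chernoff bound, each of the inequalities
$$\langle a_t,q_i\rangle\le\sigma,\qquad-\Big\langle a_t,\sum_{i=1}^nq_i\Big\rangle\le r\tag{11}$$
fails with probability at most $e^{-\sigma^2d/4}=1/(2Md^3)$. There are at most $MT(n+1)\le Md^3$ of them. Fix an outcome in which they all hold.

**The answers agree with the final losses.** Consider a query at a step $t$ before stage $j$. Every later entry of $W$ is at least $\gamma$ below entry $t$, so it can be deleted. Moreover, $w_j=w_{j+1}=0$, and (11) gives
$$U(\beta_t)\le\sigma\|\beta_t\|\le(\|\beta_t\|-r)_++\delta,\qquad W(\beta_t)\ge(\|\beta_t\|-r)_+-2\delta.$$
The last two entries of (9) are therefore at least $\delta$ below the first.

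Now consider the $i$-th query of stage $j$. Each entry $i'\ge i$ of $U$ equals $-i'\gamma$. Thus the entries with $i'>i$ can be deleted, and $U\ge-2\delta$. Since $w_{j+1}=0$, the third entry of (9) is at least $\delta$ below the second.

All answers are consequently exact. The method is deterministic, so it produces this same transcript on the final instance.

**The error.** Take $w=\sum_{j\le k+1}(1-7\delta(j-1))e_j$. Take $\beta_m=-\sum_iq_i$ in the groups and $\beta_m=0$ elsewhere. Then $W\le0$ by (11), and $U\le-1$. Hence every $H_m\le0$, and
$$F^*\le-1+\frac{k+1}{16k}+\frac18\le-\frac34.$$
The output has $w_{k+1}=0$, so (10) gives $F\ge-1/4$ there. ∎

### A.5 Proof of Theorem 2

Fix an epoch. The index $t$ refers to models and temperatures just before the test at step $t$. Index $0$ is the initial state, with points $x^{\rm old}$, and $T$ is the last step.

**Length of the epoch.** A rejection lowers $\psi_m(\lambda_m)$ by at least $\tau_m/4$. It then raises $\tau_m$ by $\tau_m/(400K)$, which does not increase $\psi_m$. Comparing $\lambda_t$ with the feasible choice $\lambda_{t-1}$ gives
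$$D_t+\eta\sum_m\|\lambda_{m,t}-\lambda_{m,t-1}\|+100K(\mathcal T_t-\mathcal T_{t-1})\le D_{t-1}.\tag{12}$$
While every model has at most $N$ cuts, (7) gives $D_0-D_t\le\Gamma+K\mathcal T_t$. Summing (12) and using $100K\mathcal T_0=\Gamma$, we find
$$K\mathcal T_t\le\Gamma/49,\qquad D_0-D_t\le2\Gamma.\tag{13}$$
Thus $\tau_{m,t}\le3M\tau_0$, and each device has had at most $800K\log(3M)<N-1$ rejections. A step adds at most one cut per device. By induction, (13) holds throughout, and each device has fewer than $N$ rejections in the epoch.

In particular, if $t$ is in the second half of a window, then $s(m,t)$ lies in the same window. At most $2/\theta$ windows are not retained. The epoch therefore has $O(N/\theta)=O((d\kappa^{1/3}+\kappa)\Lambda^2)$ steps, including the calls at the anchors. The path lengths $\mathcal L_m=\sum_t\|\lambda_{m,t}-\lambda_{m,t-1}\|$ satisfy
$$\eta\sum_m\mathcal L_m\le2\Gamma.\tag{14}$$

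**Stability.** Define
$$p_{m,t}=\frac{\lambda_{m,t}-\lambda_m^0}\rho,\qquad v_{m,t}=z_{m,t}+p_{m,t},\qquad\chi_{m,t}=\psi_{m,t}(\lambda_{m,t})+\tfrac\rho2\|p_{m,t}\|^2,$$
so that $D_t=\sum_m\chi_{m,t}$. The optimality condition for $\lambda_t$ provides a Lagrange multiplier $w_t$ with
$$\|v_{m,t}-w_t\|\le\eta\quad\text{for all }m.\tag{15}$$
Let $1\le s\le t$. Lemma 2(b), together with the exact expansion of the quadratic term, gives
$$\chi_{m,t}+\langle v_{m,t},\lambda_{m,s}-\lambda_{m,t}\rangle\le\chi_{m,s}-\tfrac12\|z_{m,s}-z_{m,t}\|^2-\tfrac1{2\rho}\|\lambda_{m,s}-\lambda_{m,t}\|^2.\tag{16}$$
The multipliers are balanced. Hence (15) and (12) give, for $t'\in\{s,t\}$,
$$\Big|\sum_m\langle v_{m,t'},\lambda_{m,s}-\lambda_{m,t}\rangle\Big|\le\eta\sum_m\|\lambda_{m,s}-\lambda_{m,t}\|\le D_s-D_t.\tag{17}$$
Summing (16) over $m$, we obtain
$$\sum_m\Big(\|z_{m,s}-z_{m,t}\|^2+\tfrac1\rho\|\lambda_{m,s}-\lambda_{m,t}\|^2\Big)\le4(D_s-D_t).\tag{18}$$

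The vectors $v_{m,t}$ and $z_{m,t}$ have the same mean over $m$, and each $v_{m,t}$ is within $2\eta$ of that mean. So, for $s$ and $t$ in one retained window, (18) implies
$$\|v_{m,s}-v_{m,t}\|\le2\sqrt{\theta\Gamma/M}+4\eta\quad\text{for every }m.\tag{19}$$

**Averaging.** Let $\omega=(1-\theta)^J\le1/20$. Give each step in the second half of the $j$-th retained window the weight
$$\frac{\theta(1-\theta)^{J-j}}{N(1-\omega)}\le\frac{2\theta}N.$$
These weights sum to one. Write $\mathbb E$ for the weighted average over $t$, and abbreviate $s=s(m,t)$. For each $m$, the steps with $s\ne t$ have total weight at most $2\theta$. By (19) and the choice of $\theta$ and $\eta$,
$$\mathbb E\|v_{m,s}-v_{m,t}\|\le\big(400\sqrt{\rho\theta^3}+8\theta\big)\eta\le\eta/100.\tag{20}$$

Put $\bar z_m=\mathbb Ez_{m,s}$. The final points are $x_m=\omega x_m^{\rm old}+(1-\omega)\bar z_m$. By (4), convexity and $D_T\le D_0$,
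$$Q(x)+D_T\le\omega\Gamma+(1-\omega)X,\qquad X:=\sum_m\mathbb E\,\hat h_m(z_{m,s})+P(\bar z)+D_T.\tag{21}$$
Here $\hat h_m$ uses the anchor of the window that contains $s$ and $t$.

**Bounding $X$.** Since $z_{m,s}$ was accepted,
$$\hat h_m(z_{m,s})+R_m(p_{m,s})\le\langle\lambda_{m,s},v_{m,s}\rangle-\chi_{m,s}+2\tau_{m,T}.$$
Let $w=\mathbb Ew_t$ and $e_m=w-\mathbb Ev_{m,s}$. Then $\|e_m\|\le2\eta$ by (15) and (20). As $w-\bar z_m=\mathbb Ep_{m,s}+e_m$, Jensen's inequality gives
$$P(\bar z)\le\sum_m\mathbb E\big[R_m(p_{m,s})+\langle\lambda_{m,s},e_m\rangle\big]+2M\rho\eta^2.$$
Combine the last two displays and subtract $\sum_m\langle\lambda_{m,T},w\rangle=0$. With
$$Y_{m,t}=\chi_{m,T}-\chi_{m,t}+\langle v_{m,t},\lambda_{m,t}-\lambda_{m,T}\rangle,$$
the result is
$$X\le\sum_m\mathbb EY_{m,s}+2\eta\sum_m\mathbb E\|\lambda_{m,s}-\lambda_{m,T}\|+2\mathcal T_T+2M\rho\eta^2.\tag{22}$$

Inequality (16) gives
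$$Y_{m,s}\le Y_{m,t}+\langle v_{m,s}-v_{m,t},\lambda_{m,s}-\lambda_{m,T}\rangle,$$
and (17) gives $\sum_mY_{m,t}\le0$. By (20) and (14), the first term of (22) is at most $\frac\eta{100}\sum_m\mathcal L_m\le0.02\,\Gamma$.

For the second term, pass from $s$ to $t$ by the triangle inequality. By (18), (13) and (14), this term is at most
$$2\eta\Big(\sqrt{8M\rho\Gamma}+2\theta\sum_m\mathcal L_m\Big)\le0.07\,\Gamma.$$
The last two terms sum to at most $0.03\,\Gamma$. Hence $X\le\Gamma/8$.

By (21) and (13), the gap after compression is at most $\Gamma/20+\Gamma/8+\Gamma/49<\Gamma/2$. The theorem follows because $O(\Lambda^2)$ epochs suffice. ∎

### A.6 Proof of Theorem 3

Assume for now that no device needs more than $N$ passes in the epoch. A pass adds at most one cut, so (6) holds. We remove this assumption at the end.

**One response.** Drop the index $m$. Let $\psi,\tau$ and $\psi^+,\tau^+$ be the surrogates and temperatures before and after Respond. Let $z$ be the initial centroid and $z^+$ the returned point. We track
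$$A=\psi_{\rm current}(\lambda(s))-\langle z^+,\lambda(s)\rangle.$$
By the choice of $z^+$, every accepted point $\zeta$ has $\langle\zeta-z^+,\lambda(s')-\lambda(s)\rangle\le0$ for $s'\ge s$. There are three kinds of pass.

1. If $\zeta$ is rejected, $A$ falls by at least $\tau/4$.
2. If $\zeta$ is accepted and $\zeta'$ is rejected, the move raises $A$ by at most $\tau/8$. The cut then lowers it by at least $\tau/4$.
3. If both are accepted, let $\nu,\nu'$ be their densities. Then
$$\psi_{\rm current}(\lambda(s'))-\psi_{\rm current}(\lambda(s))=\langle\zeta',\lambda(s')-\lambda(s)\rangle-\tau\,\mathrm{KL}(\nu'\|\nu),$$
so $A$ falls by at least $\tau\,\mathrm{KL}(\nu'\|\nu)$.

Suppose that $s'<1$ in the third case. Then the inequality defining $s'$ is an equality. Thus $\nu'/\nu\le e^{-1/8}$ on the half-space $\{\langle\,\cdot-\zeta,\lambda(s')-\lambda(s)\rangle\le0\}$, which has $\nu$-mass at least $1/e$. Pinsker's inequality gives
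$$\mathrm{KL}(\nu'\|\nu)\ge2(1-e^{-1/8})^2e^{-2}>1/300.$$

No pass increases $A$, and every pass that raises the temperature lowers $A$ by at least $1/300$ times the current temperature. The initial and final values $A^0$ and $A^+$ therefore satisfy
$$A^+\le A^0-3000K(\tau^+-\tau).\tag{23}$$
Also, $A^+$ is at most the value of $A$ at the moment when $z^+$ was accepted. Applying Lemma 2(b) and (5) at that moment gives
$$A^+\le A^0-\tfrac12\|z^+-z\|^2,\qquad A^+\le-\hat h(z^+)+2\tau^+.\tag{24}$$
Combine these three inequalities with weights $\frac{1-\theta}2$, $\frac{1-\theta}2$ and $\theta$. Since $\theta\le1/16$,
$$\psi^+(\lambda^+)\le(1-\theta)\psi(\lambda)+\theta\big[\langle y,z^+\rangle-\hat h(z^+)+2\tau^+\big]-\tfrac18\|z^+-z\|^2-120K(\tau^+-\tau).\tag{25}$$

**One round.** Now stack the vectors of all devices. We have $u^+-\tilde u=\theta(z^+-z)$ and $\rho\theta^2=1/4$. Use the smoothness of $P$, the equality case of (3) at $\tilde u$, and (3) at $u$:
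$$\begin{aligned}P(u^+)&\le-P^\circ(y)-\langle y,u^+\rangle+\tfrac18\|z^+-z\|^2\\&\le(1-\theta)P(u)-\theta P^\circ(y)-\theta\langle y,z^+\rangle+\tfrac18\|z^+-z\|^2.\end{aligned}$$
Add to this (4) and (25) for all devices, and $P^\circ(\lambda^+)\le(1-\theta)P^\circ(\lambda)+\theta P^\circ(y)$. The result is
$$G^+\le(1-\theta)G+2\theta\mathcal T^+-120K(\mathcal T^+-\mathcal T).$$

**The epoch.** Temperatures never decrease, and $1/30\le(1-\theta)^J\le1/20$. After $t\le J$ rounds, therefore,
$$G_t\le(1-\theta)^t\Gamma+2\mathcal T_t-4K(\mathcal T_t-\mathcal T_0).$$
With (7), $K\ge2$ and $K\mathcal T_0=\Gamma/100$, this gives
$$0\le G_t+K\mathcal T_t\le(1-\theta)^t\Gamma+\Gamma/25-2K\mathcal T_t.\tag{26}$$
At $t=J$, the gap after compression is below $\Gamma/2$.

Inequality (26) also gives $\mathcal T_t\le52\mathcal T_0$, and hence $\tau_m\le52M\tau_0$. In each round, every pass except the last raises the temperature. So each device makes at most
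$$J+2\cdot10^6K\log(52M)<N\tag{27}$$
passes.

**Removing the assumption.** Suppose that some device would need more than $N$ passes, and consider the first round in which this happens. For the analysis only, stop each such device after its $N$-th pass. Replace its $\psi$ by $h^*-K\tau$, which lies below $\psi$ by (6). Move it to $s=1$, and add a maximizer of $\langle\lambda^+,\cdot\rangle-h$ to its accepted points.

This point satisfies (5), and its shared part is a subgradient of the new surrogate at $\lambda^+$. By convexity, the move does not increase $A$. Thus (6) and (23)–(26) remain valid through this round. Then (27) holds, which contradicts the $N$ passes already made.

Each pass uses at most two calls, and each round uses one more at the anchor. An epoch therefore takes $J=O(\sqrt\kappa)$ rounds and $O(N)=O((d+\sqrt\kappa)\Lambda^2)$ calls per device. There are $O(\Lambda^2)$ epochs. Each subproblem adds one call per device and two averaging operations. ∎

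### A.7 Enforcing Bounded Oscillation

Suppose that the first two parts of Assumption 1 hold and that the starting point has $w=0$. Let $V_0$ satisfy
$$|f_m(0,\beta)|\le V_0,\qquad\|\nabla_wf_m(0,\beta)\|^2\le2LV_0,\qquad L\|w^*\|^2\le V_0$$
for all $m$ and $\beta\in B_m$. Then $|f_m(w,\beta)|\le2V_0+L\|w\|^2$. Define
$$\tilde f_m=S_{V_0}\big(f_m,\ 2L\|w\|^2-6V_0\big)+V_0/2.$$
This function is convex, is at least $f_m$, and can be evaluated with one call. It equals $f_m$ when $L\|w\|^2\le V_0$. It equals $2L\|w\|^2-6V_0$ when $L\|w\|^2\ge9V_0$.

On the ball $L\|w\|^2\le9V_0$, both entries have size $O(V_0)$ and $w$-gradients of norm $O(\sqrt{LV_0})$. Hence $\tilde f_m$ is $O(L)$-smooth in $w$ and has oscillation $O(V_0)$ in $\beta$. The new problem has the same optimal value and satisfies Assumption 1 with constants $O(L)$, $\mu$ and $O(V_0)$. Each of its $\epsilon$-solutions is an $\epsilon$-solution of (1). ∎
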